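# A short proof of the Pinsker bound in nonparametric autoregression

Claude

*Autonomous unpublished manuscript*

We give a short proof of the sharp asymptotic lower bound of Neumann and Thorarinsdottir for estimating an autoregression function in a Sobolev class. The prior is one smooth window times a Gaussian trigonometric polynomial, and the posterior is computed exactly. A single weighted inequality accounts for the Sobolev constraint, the stationary initial value and the normalization of the loss. We also give a short proof of the matching upper bound, under a boundedness condition without which that bound can fail.

*Key words:* Gaussian posterior, minimax risk, nonparametric autoregression, Pinsker's constant.

*2020 Mathematics Subject Classification:* Primary 62G05; secondary 62M05, 62C20.

## 1. Introduction

The aim of this paper is to obtain the minimax constant of nonparametric autoregression by elementary means. Pinsker (1980) found the exact asymptotic minimax risk over Sobolev classes in Gaussian white noise. Nussbaum (1985) and Golubev and Nussbaum (1990) treated regression. Neumann and Thorarinsdottir (2006), cited below as NT, proved the corresponding lower bound for autoregression and approached it with a modified Priestley–Chao estimator.

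NT prove the lower bound by placing the eigenfunctions of a boundary value problem on a growing number of blocks. They then use local asymptotic normality, a central limit theorem for mixing arrays, and finitely supported approximations to normal priors.

A shorter known route to such bounds is the van Trees inequality (Gill and Levit, 1995). It was used for diffusions by Dalalyan and Kutoyants (2002), for heteroscedastic regression by Galtchouk and Pergamenshchikov (2009), and for autoregression with a time-varying coefficient by Arkoun, Brua and Pergamenshchikov (2021). The proof of Galtchouk and Pergamenshchikov is the closest to ours. It avoids limit experiments, but retains the blocks, each with a windowed trigonometric system, and needs tail estimates for the loss incurred outside the Sobolev class. In the present model one would also have to handle the stationary density of the first observation, which depends implicitly on the parameter.

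Our proof makes two changes. First, we bound the Bayes risk at each point, so the perturbations need not be orthogonal for the loss. One fixed window then handles both the boundary and the varying noise level, and there are no blocks. Second, we work in an auxiliary model with an exactly normal posterior and return to the true problem through one weight with values in $[0,1]$. It is enough that this weight tends to one in probability, at any speed. The lower bound therefore needs no mixing theory, central limit theorem, exponential inequality or projection of the estimator, and it quotes no statistical theorem.

Several ingredients are borrowed. The prior variances are Pinsker's, and their scaling by the local noise level is present, blockwise, in NT. Exact normal posteriors have been used for lower bounds with random or adaptive design by Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021), Mourtada (2022), and Pathak, Wainwright and Xiao (2023). Lemma 3.2 is a standard perturbation argument; compare Mitrophanov (2005). For the upper bound we keep NT's estimator and their idea of smoothing the Fourier transform of the optimal kernel. Their exponential inequality is replaced by a fourth moment bound, obtained from the martingale decomposition of Gordin and Lifšic (1978).

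## 2. The Model and the Kernel Estimator

The observations $X_0,\dots,X_n$ come from the stationary solution of
$$X_t=m(X_{t-1})+\sigma(X_{t-1})\varepsilon_t. \tag{2.1}$$
The assumptions are those of Section 4 of NT.

**(A1)** The $\varepsilon_t$ are independent standard normal variables. The function $\sigma$ is fixed and Lipschitz, with $0<C_1\le\sigma\le C_2<\infty$.

**(A2)** $|m(x)|\le C_3|x|$ for $|x|>C_4$, where $0<C_3<1$ and $C_4<\infty$.

**(A3)** The function $m$ has $\beta\ge1$ generalized derivatives on $(-\delta_0,1+\delta_0)$, and
$$\int_{-\delta}^{1+\delta}(m^{(\beta)})^2\le L+M(\delta),\qquad 0\le\delta<\delta_0.$$
Here $L,\delta_0>0$, and $M$ is a fixed nonnegative function with $M(\delta)\to0$ as $\delta\to0$.

Positivity of $C_3$ is implicit in NT: for $C_3=C_4=0$, only $m=0$ would remain. Let $\mathcal F$ be the class defined by (A2) and (A3), which is $W_2^\beta(L)\cap\mathcal M$ in their notation. For $B>0$ put
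$$\mathcal F_B=\{m\in\mathcal F:\ |m(x)|\le B\text{ for }|x|\le C_4\}.$$

Let $p_m(x,\cdot)$ be the $\mathcal N(m(x),\sigma^2(x))$ density and $P_m$ the corresponding Markov kernel. The stationary density satisfies $\pi_m(y)=\int\pi_m(x)p_m(x,y)\,dx$. It is therefore positive, and it is bounded and Lipschitz uniformly in $m$. We write $\pi_0$ for the case $m\equiv0$.

The norms of $L_2([0,1])$ and $L_q(\mathbb R)$ are $\|\cdot\|$ and $\|\cdot\|_q$. A prime denotes transposition, and $C$ is a constant that may change from place to place. With
$$\alpha=\frac{2\beta}{2\beta+1},\qquad V(m)=\int_0^1\frac{\sigma^2(x)}{\pi_m(x)}\,dx,$$
the normalized risk of an estimator $\widetilde m_n$ is
$$r_n(\widetilde m_n,m)=\Big(\frac n{V(m)}\Big)^{\alpha}E_m\|\widetilde m_n-m\|^2 .$$

The rest of this section recalls NT's estimator and is needed only for the upper bound. Let $\mathbf K=(K_0,\dots,K_{\beta-1})'$ consist of bounded functions supported in $[-A,A]$. Put $v(u)=(1,u,\dots,u^{\beta-1})'$ and $\mathbf e=(1,0,\dots,0)'$. We require that $K=K_0$ is a kernel of order $\beta$, that is, $\int vK=\mathbf e$, and that $\Gamma=\int v\mathbf K'$ is invertible. For a given $K$, one may take $K_j(u)=u^jK^2(u)$ for $j\ge1$. Then $\Gamma$ is block triangular, with diagonal blocks $1$ and a positive definite Gram matrix.

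For $x\in[0,1]$ and a bandwidth $h$, set $u_t=(x-X_{t-1})/h$ and
$$\Gamma_n=\frac1{nh}\sum_{t=1}^n v(u_t)\mathbf K(u_t)',\qquad \widehat m_n(x)=\frac1{nh}\sum_{t=1}^n\widehat c\,'\mathbf K(u_t)X_t. \tag{2.2}$$
Here $\widehat c$ is $\Gamma_n^{-1}\mathbf e$ with all entries of modulus greater than $C_*$ replaced by zero, and $\widehat c=0$ if $\Gamma_n$ is singular. The constant $C_*$ exceeds $\sup_{m\in\mathcal F_B}\sup_{[0,1]}1/\pi_m$, which is finite by Lemma 3.3.

## 3. Auxiliary Results

The first lemma says that a weight with mean close to one cannot remove much of a normal Bayes risk. For $W=1$ it gives the familiar van Trees bound.

**Lemma 3.1.** *Suppose that, given $Y$, the vector $\theta$ is normal with covariance matrix $H^{-1}$, where $H=H(Y)$ satisfies $EH\le D$ in the order of symmetric matrices. Then, for every vector $\phi$, every real statistic $T=T(Y)$ and every random variable $0\le W\le1$,*
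$$E\big[W(T-\phi'\theta)^2\big]\ge\Big(1-\sqrt{3E(1-W)}\Big)_+^2\,\phi'D^{-1}\phi .$$

The second lemma contains all that the lower bound needs to know about the marginal laws of the process.

**Lemma 3.2.** *Assume* (A1) *and let $m$ be bounded and measurable. Let $f_t$ be the density of $X_t$ when* (2.1) *is started from $X_0\sim\pi_0$. Then, with $C$ depending only on $C_1$ and $C_2$,*
$$\sup_{t\ge0}\|f_t-\pi_0\|_\infty\le C\|m\|_\infty,\qquad\|\pi_m-\pi_0\|_\infty\le C\|m\|_\infty .$$

The third lemma is used only for the upper bound.

**Lemma 3.3.** *Assume* (A1) *and fix $B>0$. Then $\pi_m$ is bounded away from zero on $[0,1]$, uniformly in $m\in\mathcal F_B$. Moreover, if $|f|\le1$, $\|f\|_1\le h$ and $1/n\le h\le1$, then*
$$E_m\Big(\sum_{t=1}^n\big(f(X_{t-1})-E_mf(X_0)\big)\Big)^4+E_m\Big(\sum_{t=1}^nf(X_{t-1})\varepsilon_t\Big)^4\le C(nh)^2,$$
*with $C$ independent of $f$, $n$, $h$ and $m\in\mathcal F_B$.*

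## 4. Minimax Bounds in Sobolev Classes

The main result is Theorem 4.1 of NT. We prove it for each of the smaller classes $\mathcal F_B$.

**Theorem 4.1.** *Assume* (A1). *For every $B>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde m_n}\ \sup_{m\in\mathcal F_B}r_n(\widetilde m_n,m)\ge\gamma(\beta)L^{1/(2\beta+1)},$$
*where the infimum is over all estimators and*
$$\gamma(\beta)=(2\beta+1)^{1/(2\beta+1)}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\alpha}.$$
*In particular, the bound holds with $\mathcal F$ in place of $\mathcal F_B$.*

The next two statements correspond to NT's Theorem 4.2 and Corollary 4.1. Write $\widehat K(\omega)=\int K(u)e^{-i\omega u}\,du$ and $\kappa=\sup_{\omega\ne0}|\widehat K(\omega)-1|\,|\omega|^{-\beta}$.

**Theorem 4.2.** *Assume* (A1), *fix $B>0$, and let $h\to0$ and $nh\to\infty$. Then, uniformly in $m\in\mathcal F_B$,*
$$E_m\|\widehat m_n-m\|^2\le\frac{\|K\|_2^2V(m)}{nh}+\kappa^2Lh^{2\beta}+o\Big(\frac1{nh}+h^{2\beta}\Big). \tag{4.1}$$
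*If, uniformly in $m$,*
$$h=\Big(\frac{\|K\|_2^2V(m)}{2\beta\kappa^2Ln}\Big)^{1/(2\beta+1)}(1+o(1)), \tag{4.2}$$
*then*
$$\limsup_{n\to\infty}\sup_{m\in\mathcal F_B}r_n(\widehat m_n,m)\le(2\beta+1)(\kappa^2L)^{1/(2\beta+1)}\Big(\frac{\|K\|_2^2}{2\beta}\Big)^{\alpha}. \tag{4.3}$$

**Corollary 4.1.** *For every $\epsilon>0$ there is a smooth, compactly supported kernel of order $\beta$ for which the right-hand side of* (4.3) *is at most $(1+\epsilon)\gamma(\beta)L^{1/(2\beta+1)}$.*

**Remark 4.1.** NT state the upper bound over $\mathcal F$, but some bound on $m$ has to be understood there. Suppose that $C_4\ge1+\delta_0$, and take $m=a1_{[-C_4,C_4]}$, which lies in $\mathcal F$ for every $a$. From any state, the next observation falls outside $[-C_4,C_4]$ with probability at least some $q>0$ independent of $a$. Hence $\pi_m(y)\ge q\inf_xp_0(x,y)$, and $V(m)$ is bounded in $a$. With probability at least $q^n$, all of $X_0,\dots,X_{n-1}$ lie outside $[-C_4,C_4]$, and then $\widehat m_n=0$ on $[0,1]$ if $Ah<\delta_0$. The risk is thus at least $q^na^2$, which is unbounded in $a$ for each $n$.

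**Remark 4.2.** As in NT, the bandwidth (4.2) depends on $m$ through $V(m)$. We do not consider its data-driven choice.

## 5. Proofs

The first three proofs establish the lower bound and are independent of the others.

**Proof of Lemma 3.1.** Assume $\phi\neq0$. Given $Y$, the error $Z=T-\phi'\theta$ is normal with variance $\tau^2=\phi'H^{-1}\phi$. Whatever its mean, $E[Z^4|Y]\le3E[Z^2|Y]^2$. Put $\delta=E[1-W|Y]$ and $a=(1-\sqrt{3\delta})_+$. Since $(1-W)^2\le1-W$, the Cauchy–Schwarz inequality gives
$$E[(1-W)Z^2|Y]\le\sqrt{3\delta}\,E[Z^2|Y].$$
Hence $E[WZ^2|Y]\ge a\tau^2\ge a^2\tau^2$. By the Cauchy–Schwarz and Jensen inequalities,
$$E[WZ^2]\;E\tau^{-2}\ge(Ea)^2\ge\big(1-\sqrt{3E\delta}\big)_+^2 .$$
Finally, let $u=D^{-1}\phi$. From $(u'\phi)^2\le\tau^2\,u'Hu$ we get $E\tau^{-2}\le u'Du/(u'\phi)^2=1/(\phi'D^{-1}\phi)$. $\square$

**Proof of Lemma 3.2.** Since $m$ is bounded, $p_m(x,y)\ge c_m1_{[0,1]}(y)$ for some $c_m>0$. If $\int f=0$, subtracting this minorant from $p_m$ does not change $fP_m=\int f(x)p_m(x,\cdot)\,dx$. Therefore
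$$\|fP_m\|_1\le(1-c_m)\|f\|_1,\qquad\|fP_m\|_\infty\le C\|f\|_1 .$$
In particular, $P_m$ is a contraction on densities, $\pi_m$ is its unique fixed point, and $f_t\to\pi_m$ uniformly. So it suffices to prove the first bound.

The derivative of the normal density is bounded and integrable, so $\|p_m(x,\cdot)-p_0(x,\cdot)\|_q\le C\|m\|_\infty$ for $q=1,\infty$. Now use the identity
$$f_{t+1}-\pi_0=f_t(P_m-P_0)+(f_t-\pi_0)P_0 .$$
For $d_t=\|f_t-\pi_0\|_1$ it gives $d_{t+1}\le C\|m\|_\infty+(1-c_0)d_t$. As $d_0=0$, we obtain $d_t\le C\|m\|_\infty/c_0$. The same identity gives $\|f_{t+1}-\pi_0\|_\infty\le C\|m\|_\infty+Cd_t$. $\square$

**Proof of Theorem 4.1.** Write $V_0=V(0)$. Fix a smooth function $g$ with compact support in $(0,1)$ such that
$$g^2<\sigma^2/\pi_0\quad\text{on }[0,1]. \tag{5.1}$$
Then $\|g\|^2<V_0$, and $\|g\|^2$ can be taken arbitrarily close to $V_0$. Constants in this proof may depend on $g$.

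*Step 1: the prior.* Define the real number $N$ by either of the equivalent equations
$$N=\frac{\beta+1}{2\beta}\,\gamma(\beta)\Big(\frac{nL}{V_0}\Big)^{1/(2\beta+1)},\qquad \frac{2\beta(2\pi)^{2\beta}}{(\beta+1)(2\beta+1)}\,\frac{N^{2\beta+1}}n=\frac L{V_0}. \tag{5.2}$$
For integers $1\le k<N$ let $e_k(x)=\sqrt2\cos2\pi kx$ and $e_{-k}(x)=\sqrt2\sin2\pi kx$, so that $e_k^2+e_{-k}^2=2$. Put
$$\phi=(ge_k)_{0<|k|<N},\qquad m_\theta=\phi'\theta,\qquad s_k^2=\frac1n\Big(\Big(\frac N{|k|}\Big)^\beta-1\Big),$$
and let the $\theta_k\sim\mathcal N(0,s_k^2)$ be independent. Since $n\asymp N^{2\beta+1}$,
$$E\|m_\theta\|_\infty\le C\sum_ks_k\le Cn^{-1/2}N^{\beta/2}\sum_{1\le k<N}k^{-1/2}\le CN^{-\beta/2}\to0. \tag{5.3}$$

Next consider $Q=\|m_\theta^{(\beta)}\|^2$. By Leibniz' rule,
$$\|(ge_k)^{(\beta)}\|^2+\|(ge_{-k})^{(\beta)}\|^2=2(2\pi k)^{2\beta}\|g\|^2+O(k^{2\beta-1}).$$
A Riemann sum and (5.2) therefore give
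$$EQ=\frac{2(2\pi)^{2\beta}\|g\|^2}{n}\sum_{1\le k<N}\big(N^\beta k^\beta-k^{2\beta}\big)+O\Big(\frac1N\Big)\longrightarrow\frac{\|g\|^2}{V_0}L<L .$$
Moreover, $Q$ is a nonnegative quadratic form in the standard normal variables $\xi_k=\theta_k/s_k$. Leibniz' rule and Parseval's identity give
$$Q\le C\sum_kk^{2\beta}s_k^2\xi_k^2\le\frac CN\sum_k\xi_k^2.$$
Its eigenvalues $\lambda_i$ are thus at most $C/N$, and $\operatorname{var}Q=2\sum\lambda_i^2\le C\,EQ/N\to0$. By Chebyshev's inequality, $m_\theta$ satisfies (A3) with probability tending to one. Since $m_\theta$ vanishes on a fixed neighbourhood of zero, (A2) and $|m_\theta|\le B$ hold whenever $\|m_\theta\|_\infty$ is below a fixed positive number. With (5.3), this proves
$$P(m_\theta\in\mathcal F_B)\to1. \tag{5.4}$$

*Step 2: the posterior.* Draw $X_0\sim\pi_0$ independently of $\theta$, and generate $X_1,\dots,X_n$ from (2.1) with $m=m_\theta$. The symbols $P$ and $E$ refer to this auxiliary model. Its log-likelihood is quadratic in $\theta$. So, given $Y=(X_0,\dots,X_n)$, the vector $\theta$ is normal with inverse covariance matrix
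$$H=\operatorname{diag}(s_k^{-2})+\sum_{t=0}^{n-1}\frac{\phi(X_t)\phi(X_t)'}{\sigma^2(X_t)} .$$
By Lemma 3.2, every $X_t$ has a density $\bar f_t\le\pi_0+CE\|m_\theta\|_\infty$. For large $n$, (5.1) and (5.3) give $g^2\bar f_t\le\sigma^2$ on $[0,1]$ for all $t$. Hence, for every vector $u$,
$$E\,\frac{(\phi(X_t)'u)^2}{\sigma^2(X_t)}\le\int_0^1\Big(\sum_ku_ke_k\Big)^2=|u|^2 .$$
Thus $EH\le D=\operatorname{diag}(s_k^{-2}+n)$, and
$$\int_0^1\phi(x)'D^{-1}\phi(x)\,dx=\frac{2\|g\|^2}n\sum_{1\le k<N}\Big(1-\Big(\frac kN\Big)^\beta\Big)\sim\|g\|^2\,\frac{2\beta}{\beta+1}\,\frac Nn. \tag{5.5}$$

*Step 3: the weight.* Put
$$W=1\{m_\theta\in\mathcal F_B\}\,\min\Big\{1,\ \Big(\frac{V_0}{V(m_\theta)}\Big)^{\alpha}\,\frac{\pi_{m_\theta}(X_0)}{\pi_0(X_0)}\Big\}.$$
By Lemma 3.2 and (5.3), $\|\pi_{m_\theta}-\pi_0\|_\infty\to0$ in probability. The function $\pi_0$ is positive and continuous, and the law of $X_0$ does not depend on $n$. So both ratios in $W$ tend to one in probability, and (5.4) yields $EW\to1$.

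Given $\theta$, the ratio $\pi_{m_\theta}(X_0)/\pi_0(X_0)$ is the density of the stationary law of $Y$ with respect to its auxiliary law. Consequently, for every estimator,
$$\sup_{m\in\mathcal F_B}r_n(\widetilde m_n,m)\ge\Big(\frac n{V_0}\Big)^\alpha\int_0^1E\big[W(\widetilde m_n(x)-\phi(x)'\theta)^2\big]\,dx .$$
Apply Lemma 3.1 at each $x$. By (5.5) and (5.2), the right-hand side is at least
$$(1-o(1))\Big(\frac n{V_0}\Big)^\alpha\|g\|^2\,\frac{2\beta}{\beta+1}\,\frac Nn=(1-o(1))\,\frac{\|g\|^2}{V_0}\,\gamma(\beta)L^{1/(2\beta+1)},$$
where the $o(1)$ does not depend on the estimator. Let $n\to\infty$ and then $\|g\|^2\uparrow V_0$. $\square$

**Proof of Lemma 3.3.** We use two general results.

(i) *Harris' theorem* (Hairer and Mattingly, 2011, Theorems 1.2 and 1.3). Let a Markov kernel $P$ satisfy $\int|y|P(x,dy)\le a|x|+b$ with $0<a<1$. Suppose that $P(x,\cdot)\ge c\nu$ for $|x|\le R$, where $c>0$, $\nu$ is a probability measure and $R>2b/(1-a)$. Then $P$ has a unique invariant law $\mu$, and
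$$\Big|P^ku(x)-\int u\,d\mu\Big|\le C\lambda^k(1+|x|)\|u\|_\infty$$
for bounded measurable $u$, where $C$ and $\lambda<1$ depend only on $a,b,c,R$.

(ii) *Rosenthal's inequality* (Hall and Heyde, 1980, Theorem 2.12). Martingale differences $D_t$ for a filtration $(\mathcal A_t)$ satisfy, with an absolute constant $C$,
$$E\Big(\sum_t D_t\Big)^4\le C\,E\Big(\sum_t E[D_t^2|\mathcal A_{t-1}]\Big)^2+C\sum_t ED_t^4.$$

For $m\in\mathcal F_B$ we have $|X_t|\le C_3|X_{t-1}|+B+C_2|\varepsilon_t|$. So (i) applies to $P_m$ with constants independent of $m$, taking $\nu$ uniform on $[0,1]$. By iteration, the stationary variable $|X_0|$ is stochastically dominated by $\sum_{j\ge0}C_3^j(B+C_2|\varepsilon_j|)$, and hence $E_mX_0^4\le C$. In particular, $X_0$ lies in a fixed compact set with probability at least $1/2$. This bounds $\pi_m(y)=E_mp_m(X_0,y)$ from below on $[0,1]$.

Put $\bar f=E_mf(X_0)$. The transition densities are bounded, so $|\bar f|\le\|P_mf\|_\infty\le Ch$. By (i) with $u=P_mf$, the function $F=\sum_{k\ge0}(P_m^kf-\bar f)$ satisfies
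$$|F(x)|\le|f(x)|+Ch(1+|x|),\qquad F-P_mF=f-\bar f .$$
It follows that $P_m(F^2)(x)\le Ch(1+x^2)$ and $E_mF^4(X_0)\le Ch$, and that
$$\sum_{t=1}^n\big(f(X_{t-1})-\bar f\big)=F(X_0)-F(X_n)+\sum_{t=1}^n\big(F(X_t)-P_mF(X_{t-1})\big).$$
By (ii), the fourth moment of this sum is at most $C(n^2h^2+nh)\le C(nh)^2$.

Applied to $f^2$, this bound gives $E_m(\sum_tf^2(X_{t-1}))^2\le C(nh)^2$. The remaining bound now follows from (ii) with $D_t=f(X_{t-1})\varepsilon_t$. $\square$

**Proof of Theorem 4.2.** Let $h$ be small and $\zeta=(nh)^{-1/2}\le1$. Constants do not depend on $n$, $h$, $x\in[0,1]$ or $m\in\mathcal F_B$. Write $\|\xi\|_{(q)}=(E_m|\xi|^q)^{1/q}$.

Taylor's formula gives $m(x-hu)=b'v(u)+r(u)$ for $|u|\le A$, where $b'\mathbf e=m(x)$ and
$$r(u)=-h^\beta\int_0^u\frac{(s-u)^{\beta-1}}{(\beta-1)!}\,m^{(\beta)}(x-hs)\,ds. \tag{5.6}$$
Let $\rho=\rho(x)=\sup_{|u|\le A}|r(u)|$. By the Cauchy–Schwarz inequality, $\rho^2\le Ch^{2\beta-1}\int_{x-Ah}^{x+Ah}(m^{(\beta)})^2$. Hence
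$$\rho\le C,\qquad\int_0^1\rho^2(x)\,dx\le Ch^{2\beta}. \tag{5.7}$$
The polynomial $b'v$ is therefore uniformly bounded on $[-A,A]$, so $|b|\le C$.

From (2.2),
$$\widehat m_n(x)-m(x)=b'(\Gamma_n\widehat c-\mathbf e)+\widehat c\,'(U+Z), \tag{5.8}$$
where
$$U=\frac1{nh}\sum_t\mathbf K(u_t)r(u_t),\qquad Z=\frac1{nh}\sum_t\mathbf K(u_t)\sigma(X_{t-1})\varepsilon_t .$$
Put $\Delta=|\Gamma_n-E_m\Gamma_n|$. We have $|E_mU|\le C\rho$, and Lemma 3.3, applied to each entry after rescaling, gives
$$\|\Delta\|_{(4)}+\|Z\|_{(4)}\le C\zeta,\qquad\|U-E_mU\|_{(4)}\le C\zeta\rho. \tag{5.9}$$

Since $\pi_m$ is Lipschitz, $E_m\Gamma_n=\pi_m(x)\Gamma+O(h)$. Recall also that $\Gamma\mathbf e=\mathbf e$. We claim that, for every sample,
$$|\widehat c-\mathbf e/\pi_m(x)|\le C(h+\Delta),\qquad|\Gamma_n\widehat c-\mathbf e|\le C\Delta^2. \tag{5.10}$$
If $\Delta$ is below a small fixed constant, then $\Gamma_n$ is invertible and $|\Gamma_n^{-1}\mathbf e-\mathbf e/\pi_m(x)|\le C(h+\Delta)$. No entry is truncated in this case, so $\Gamma_n\widehat c=\mathbf e$. If $\Delta$ is above that constant, both bounds follow from $|\widehat c|\le C$ and $|\Gamma_n|\le C+\Delta$.

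Let $U_0,Z_0$ be the first entries of $U,Z$, and put
$$d(x)=\int K(u)r(u)\,du=\int K(u)m(x-hu)\,du-m(x).$$
Then $E_mU_0=\pi_m(x)d(x)+O(h\rho)$. Together with (5.8)–(5.10) and the Cauchy–Schwarz inequality, this gives
$$\Big\|\widehat m_n(x)-m(x)-\frac{Z_0}{\pi_m(x)}-d(x)\Big\|_{(2)}\le C(h+\zeta)(\zeta+\rho(x)). \tag{5.11}$$
By (5.7), the square of this bound has integral $o(\zeta^2+h^{2\beta})$. Since $Z_0$ is a sum of martingale differences and $\sigma^2\pi_m$ is Lipschitz,
$$\int_0^1E_m\Big(\frac{Z_0}{\pi_m(x)}+d(x)\Big)^2dx=\frac{\|K\|_2^2V(m)+O(h)}{nh}+\|d\|^2. \tag{5.12}$$

By (5.6) and Fubini's theorem, $d(x)=h^\beta\int R(s)m^{(\beta)}(x-hs)\,ds$, where $R$ is bounded, is supported in $[-A,A]$ and depends only on $K$. The same identity for the function $e^{i\omega x}$ and $h=1$ reads $\widehat K(\omega)-1=(i\omega)^\beta\widehat R(\omega)$. Thus $\|\widehat R\|_\infty=\kappa$. Plancherel's theorem, applied with $m^{(\beta)}1_{[-Ah,1+Ah]}$, yields
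$$\|d\|^2\le\kappa^2h^{2\beta}\big(L+M(Ah)\big).$$
Now (4.1) follows from (5.11), (5.12) and the triangle inequality. As $V$ is bounded above and away from zero on $\mathcal F_B$, we may insert (4.2) to obtain (4.3). $\square$

**Proof of Corollary 4.1.** The right-hand side of (4.3) equals $\gamma(\beta)L^{1/(2\beta+1)}$ when $\kappa=1$ and $\|K\|_2^2=I$, where
$$I=\frac1{2\pi}\int(1-|\omega|^\beta)_+^2\,d\omega=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)} .$$
Given $\delta>0$, choose an even $\psi\in C_c^\infty$ with $(1-|\omega|^\beta)_+\le\psi(\omega)\le1$ whose inverse Fourier transform $G$ satisfies $\|G\|_2\le\sqrt I+\delta$. Since $|1-\psi(\omega)|\le|\omega|^\beta$, the real Schwartz function $G$ satisfies $\int vG=\mathbf e$.

Let $K^*\in C_c^\infty$ be any kernel of order $\beta$, for instance a suitable polynomial times a bump function. The moments of $G-K^*$ of orders $0,\dots,\beta-1$ vanish. Integrating $\beta$ times, we find a Schwartz function $J$ with $G-K^*=J^{(\beta)}$. Choose $J_1\in C_c^\infty$ with $\|J-J_1\|_1\le\delta$ and $\|(J-J_1)^{(\beta)}\|_2\le\delta$.

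Then $K=K^*+J_1^{(\beta)}$ is a smooth, compactly supported kernel of order $\beta$. It satisfies $|\widehat K(\omega)-\psi(\omega)|\le\delta|\omega|^\beta$ and $\|K-G\|_2\le\delta$. Hence $\kappa\le1+\delta$ and $\|K\|_2\le\sqrt I+2\delta$, and a small enough $\delta$ gives the assertion. $\square$

## References

[1] O. Arkoun, J.-Y. Brua, and S. Pergamenshchikov (2021), *Adaptive efficient robust sequential analysis for autoregressive big data models*, arXiv:2104.08018.

[2] A. S. Dalalyan and Yu. A. Kutoyants (2002), *Asymptotically efficient trend coefficient estimation for ergodic diffusions*, Math. Methods Statist., **11**, 402–427.

[3] L. Galtchouk and S. Pergamenshchikov (2009), *Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression*, J. Korean Statist. Soc., **38**, 305–322; arXiv:1002.1537.

[4] R. D. Gill and B. Y. Levit (1995), *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, **1**, 59–79.

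[5] G. K. Golubev and M. Nussbaum (1990), *A risk bound in Sobolev class regression*, Ann. Statist., **18**, 758–778.

[6] M. I. Gordin and B. A. Lifšic (1978), *The central limit theorem for stationary Markov processes*, Soviet Math. Dokl., **19**, 392–394.

[7] M. Hairer and J. C. Mattingly (2011), *Yet another look at Harris' ergodic theorem for Markov chains*, in: Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkhäuser, Basel, pp. 109–117; arXiv:0810.2777.

[8] P. Hall and C. C. Heyde (1980), *Martingale Limit Theory and Its Application*, Academic Press, New York.

[9] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright (2021), *Near-optimal inference in adaptive linear regression*, arXiv:2107.02266.

[10] A. Yu. Mitrophanov (2005), *Sensitivity and convergence of uniformly ergodic Markov chains*, J. Appl. Probab., **42**, 1003–1014.

[11] J. Mourtada (2022), *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, Ann. Statist., **50**, 2157–2178; arXiv:1912.10754.

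[12] M. H. Neumann and T. L. Thorarinsdottir (2006), *Asymptotic minimax estimation in nonparametric autoregression*, Math. Methods Statist., **15**, 374–397.

[13] M. Nussbaum (1985), *Spline smoothing in regression models and asymptotic efficiency in $L_2$*, Ann. Statist., **13**, 984–997.

[14] R. Pathak, M. J. Wainwright, and L. Xiao (2023), *Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints*, arXiv:2303.12613.

[15] M. S. Pinsker (1980), *Optimal filtration of square-integrable signals in Gaussian noise*, Problems Inform. Transmission, **16**, 120–133.
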